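# When conflict-minimal paraconsistent $\mathcal{ALC}$ loses no classical conclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiao and Roos reason with inconsistent $\mathcal{ALC}$ knowledge bases by preferring three-valued models with a minimal set of conflicts at named individuals. One purpose of this preference is that a consistent knowledge base should keep its classical conclusions. Unnamed objects can defeat this purpose. We ask which consistent knowledge bases are *lossless*, and which can be made so. Subsumption is read materially, and $\bot$ may be in conflict.

Recognizing lossless knowledge bases is coNExpTime-complete. Without role assertions it is PSpace-complete, even with general TBoxes. Deciding whether a consistent TBox has a classically equivalent lossless TBox is 2ExpTime-complete. When one exists, triple exponential size suffices and is sometimes necessary. As a by-product, optimistic and pessimistic semantic self-minimization for basic modal logic are PSpace-complete, which closes a gap left by Antonik and Huth.

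## 1 Introduction

An ontology assembled from several sources may be inconsistent, and its users may not know whether it is. A paraconsistent semantics protects them if it is inconsistent. It should also cost them nothing if it is consistent.

The three-valued logic LP meets the first requirement but not the second. Priest (1991) obtained both by preferring models with minimal conflicts. Qiao and Roos (2014) transferred this idea to the description logic $\mathcal{ALC}$ and built an argumentation system for it. Their ordering counts conflicts at named individuals. A conflict at an unnamed object is therefore free, and it can block a classical inference from a consistent knowledge base. Whether this happens depends on how the knowledge base is written.

Call a consistent knowledge base *lossless* if its conflict-minimal consequences are exactly its classical consequences. We use the material reading of subsumption proposed by Qiao and Roos and, like them, allow conflicts in $\bot$. We answer two questions.

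1. *Can losslessness be recognized?* It is coNExpTime-complete. Without role assertions it is PSpace-complete, although classical reasoning with general TBoxes is ExpTime-complete (Theorem 1).
2. *Can a consistent TBox be rewritten so that it is lossless?* Not always. The existence of a classically equivalent lossless TBox is 2ExpTime-complete, and the smallest one has triple exponential size in the worst case (Theorem 2).

The first question contains a problem from three-valued model checking: whether a modal formula is semantically self-minimizing. Antonik and Huth (2009) placed that problem between PSpace and ExpSpace. We show that it is in PSpace (Corollary 1).

Section 2 fixes the semantics, and Section 3 characterizes losslessness by models. Sections 4 and 5 prove the two theorems. Related work and conclusions follow.

## 2 Paraconsistent $\mathcal{ALC}$

**The language.** Concepts are built with $\neg,\sqcap,\sqcup,\exists,\forall$ from infinite supplies of atomic concepts (*atoms*) and roles. They are kept in negation normal form. A concept is *positive* if it has no negation, and its *depth* is its quantifier nesting. For a word $w$ of roles, $\forall w.C$ and $\exists w.C$ denote nested quantifiers.

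A *proposition* has the form $C\sqsubseteq D$, $a:C$ or $(a,b):R$. An equation abbreviates two subsumptions. A *knowledge base* $\Sigma$ is a finite set of propositions, and its subsumptions form its TBox $\mathcal T$.

**Definition 1.** An *interpretation* has a nonempty set of objects, a binary relation for each role, and an object for each name. Each object $x$ has a *label* $\ell(x)$, a set of literals containing at least one of $A,\neg A$ for every atom $A$. If it contains both, $A$ is *in conflict* at $x$. Otherwise $A$ is *exactly* true or false. An object or interpretation without conflicts is *classical*.

A literal is true at $x$ if it is in $\ell(x)$. Truth $x\models C$ extends to $\sqcap,\sqcup,\exists,\forall$ and to assertions by the usual clauses. The subsumption $C\sqsubseteq D$ holds if $\neg C\sqcup D$ is true everywhere.

Thus "true" means "at least true". We put $\top=Z\sqcup\neg Z$ and $\bot=Z\sqcap\neg Z$ for a reserved atom $Z$. This differs slightly from Qiao and Roos in that a conflict in $\bot$ counts like any other conflict.

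We write $[C]$ for $\neg C\sqsubseteq C$, which says that $C$ is true everywhere. The TBox $\mathcal T$ amounts to $[\tau]$, where $\tau$ is the conjunction of its concepts $\neg C\sqcup D$. We write $C_a$ for the conjunction of the concepts asserted of $a$. Empty conjunctions are $\top$.

**Conflict-minimal interpretations.** A model of $\Sigma$ is *minimal* if its set of pairs $(a,A)$, with $A$ in conflict at the object named $a$, is inclusion-minimal among the models of $\Sigma$. We consider only *consistent* $\Sigma$, which have a classical model. For these, a model is minimal iff all named objects are classical.

An interpretation is *finite* if it has finitely many objects and nonempty roles. Treating $\neg A$ as a second atom reduces three-valued to classical $\mathcal{ALC}$ (Ma, Hitzler and Lin 2007). So a proposition that fails in a model, or in a minimal model, fails in a finite one.

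**Unravelling and cutting.** The *forest unravelling* of a model unravels it into a tree from each name under consideration and joins the roots by the asserted edges. Other names denote one of the roots. Each node satisfies the same concepts as the object it copies.

The *sink* $\star$ is an object with all literals and a loop for each role of $\Sigma$. It satisfies every concept over these roles. A *capped tree* is a finite tree whose nodes may also have edges to $\star$. To *cap* a node is to delete its successors and give it an edge to $\star$ for each role of $\Sigma$.

To *cut at depth $k$* is to unravel and then cap all nodes of depth $k$. A cut keeps true every true concept over the roles of $\Sigma$. At a root, it does not change the truth of any concept of depth at most $k$.

## 3 Lossless knowledge bases

**Definition 2.** A consistent $\Sigma$ *loses* a proposition that holds in all its classical models but fails in a minimal model. The proposition may use any symbols. If nothing is lost, $\Sigma$ is *lossless*. A *rewriting* of a consistent TBox is a lossless TBox with the same classical models.

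**Example 1.** The knowledge base $\{a:\exists R.(A\sqcup B),\ a:\forall R.\neg A\}$ loses $a:\exists R.B$. Give $a$ one unnamed successor, at which $A$ is in conflict and $B$ is exactly false.

**Example 2.** The TBox $\{A\sqsubseteq B,\ B\sqsubseteq C\}$ loses $A\sqsubseteq C$, because $B$ may be in conflict. Adding $A\sqsubseteq C$ gives a rewriting.

Nothing is lost when the conflicts of a model can be resolved. This may require copying objects.

**Example 3.** The assertion $a:\exists R.\forall R.A\sqcap\exists R.\forall R.\neg A$ holds in a chain $a,x,y$ with $A$ in conflict at $y$. To resolve the conflict we must duplicate both $y$ and $x$.

**Definition 3.** A *projection* between interpretations is a map $h$ with $\ell(y)\subseteq\ell(h(y))$ that sends the $R$-successors of $y$ onto those of $h(y)$, for all $y$ and $R$.

A *resolution* of an object $x$ of $I$ consists of a classical model $J$ of $\mathcal T$, a root $y$ in $J$, and a projection to $I$ from the part of $J$ reachable from $y$, with $h(y)=x$. It is a resolution *at the name $a$* if also $J\models\Sigma$, $y=a^J$ and $x=a^I$.

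By induction on $C$, $y\models C$ implies $h(y)\models C$. The first lemma uses the standard device of describing a finite frame by fresh atoms, as in Jankov–Fine formulas.

**Lemma 1.** Let $\Sigma$ be consistent.

(a) It loses no subsumption iff every object of every finite model of $\mathcal T$ is resolvable.

(b) It loses no concept assertion about $a$ iff every finite minimal model has a resolution at $a$.

(c) It is lossless iff the condition in (a) holds and the condition in (b) holds for each name in $\Sigma$.

**Proof.** (b) A lost assertion $a:C$ fails in a finite minimal model. A resolution at $a$ would satisfy $a:C$, and its projection would preserve this. So that model has none.

Conversely, suppose no assertion about $a$ is lost, and let $I$ be a finite minimal model. For each object $x$ take an atom $B_x$ outside $\Sigma$. Make it exactly true at $x$ and exactly false elsewhere. The resulting model $I'$ is minimal. Consider the roles that occur in $\Sigma$ or are nonempty in $I$. Let $\delta_x$ be the conjunction of:

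- $B_x$ and all $\neg B_{x'}$ with $x'\ne x$;
- the literals in $\ell(x)$ whose atom occurs in $\Sigma$ and is not in conflict at $x$;
- $\exists R.B_{x'}$ for each $R$-successor $x'$ of $x$, and $\forall R.\neg B_{x'}$ for each other $x'$.

Let $\chi_k$ say that $B_{a^I}$ holds and that $\bigsqcup_x\delta_x$ holds at all objects within distance $k$. The assertion $a:\neg\chi_k$ fails in $I'$, so it is not a classical consequence. By compactness, one classical model $J$ of $\Sigma$ satisfies all $a:\chi_k$.

Empty all other roles in $J$. Map each object reachable from $a^J$ to the unique $x$ whose $B_x$ it satisfies. After relabelling the atoms outside $\Sigma$, this is a projection to $I$.

(a) Argue in the same way with the subsumptions $[\neg\chi_k]$, replacing $a^I$ by the given object. In both directions, a model of $\mathcal T$ is made a model of $\Sigma$ by adding a disjoint finite classical model that interprets the names.

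(c) A role assertion outside $\Sigma$ fails in the forest unravelling of a classical model. If $a$ is not in $\Sigma$ and $a:C$ is a classical consequence, so is $[C]$. ∎

**Types.** Let $\mathit{cl}$ be the closure under subconcepts of $\tau$, the $C_a$, all literals over the atoms of $\Sigma$, $\bot$, and $\exists R.\bot,\forall R.\bot$ for the roles of $\Sigma$. Let $d$ be its maximal depth.

A *type* is a set $t\subseteq\mathit{cl}$ that contains $\tau$, exactly one literal for each atom of $\mathit{cl}$, both conjuncts of each of its conjunctions, and a disjunct of each of its disjunctions. It is *satisfiable* if it is true at some object of a classical model of $\mathcal T$. Write $t\to_R t'$ if $D\in t'$ whenever $\forall R.D\in t$.

Let $S_0(x)$ be the set of types whose literals lie in $\ell(x)$. Put $t\in S_{k+1}(x)$ if $t\in S_0(x)$ and:

- **(∀)** for every $R$, every $R$-successor $x'$ has some $t'\in S_k(x')$ with $t\to_R t'$;
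- **(∃)** for every $\exists R.D\in t$, some $R$-successor has such a $t'$ with $D\in t'$.

The sets $S_k(x)$ decrease. In a finite interpretation they reach a fixpoint $S(x)$.

**Lemma 2.** In finite interpretations:

(a) if $t\in S_k(x)$, the members of $t$ of depth at most $k$ are true at $x$;

(b) $t\in S(x)$ iff $x$ has a resolution whose root satisfies $t$, and then it has a finite one;

(c) $S_k(y)\subseteq S_k(h(y))$ for every projection $h$.

**Proof.** Parts (a) and (c) are inductions on $k$. For (b), the sets of concepts of $\mathit{cl}$ true at the objects of a resolution witness (∀) and (∃) at every stage.

Conversely, take as objects the pairs $(x,t)$ with $t\in S(x)$. Give each a classical label between the literals of $t$ and $\ell(x)$. Join $(x,t)$ to $(x',t')$ by $R$ when $x\,R\,x'$ and $t\to_Rt'$. Each pair satisfies its type, and the first coordinate is a projection. ∎

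## 4 Recognizing lossless knowledge bases

**Theorem 1.** Deciding whether a consistent knowledge base is lossless is coNExpTime-complete. Without role assertions it is PSpace-complete. Both lower bounds hold with an empty TBox.

We prove the upper bounds in four lemmas. For $C\in\mathit{cl}$, consider this property:

> $(*_C)$ Whenever $x\models C$ in a finite model of $\mathcal T$, some type in $S(x)$ contains $C$.

Its *named version* considers only classical $x$. Call a capped tree *good* if it is a model of $\mathcal T$ and its root satisfies $C$. For the named version, also require a classical root.

Fix a path $x_0,\dots,x_n$ of tree nodes starting at the root. A *variant* of the subtree at $x_n$ replaces $\ell(x_n)$ by a classical label contained in it. For $i<n$, a variant of the subtree at $x_i$ replaces the subtree at $x_{i+1}$ by a finite nonempty family of its variants.

A variant resolves one node and may duplicate many other conflicts. The next lemma shows that such steps are nevertheless enough.

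**Lemma 3 (one object at a time).** In either version, $(*_C)$ holds iff every good tree has a good variant along every path.

**Proof.** (⇒) Take a finite resolution of the root, with projection $h$ and a root $y\models C$. For $z$ with $h(z)=x_i$, define a variant $V(z)$ of the subtree at $x_i$. If $i=n$, use the label of $z$. If $i<n$, use the variants $V(z')$ for the successors $z'$ of $z$ with $h(z')=x_{i+1}$.

The $R$-successors of the root of $V(z)$ correspond to the $R$-successors $z'$ of $z$: each is the root of $V(z')$ or an untouched object $h(z')$. By induction on concepts, that root satisfies everything true at $z$. Hence $V(y)$ is good.

(⇐) Suppose $(*_C)$ fails at $x$. For some $k$, no type in $S_k(x)$ contains $C$. Consider the good trees in which only nodes of depth $k$ have edges to $\star$, and in which no type in $S_k(\text{root})$ contains $C$. The cut from $x$ at depth $k$ is one.

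Give each tree node the ordinal rank
$$\rho(v)=c(v)\oplus\bigoplus_{v'\text{ a tree child of }v}\omega^{\rho(v')}.$$
Here $\oplus$ is the natural sum, and $c(v)$ is $0$ if $v$ is classical and $1$ otherwise. Choose a tree in our class whose root has least rank.

Suppose it has a nonclassical tree node. Every variant of that node's subtree has smaller rank. This propagates up the path, because a finite natural sum of powers $\omega^\beta$ with $\beta<\alpha$ is less than $\omega^\alpha$. A good variant projects to the original tree, so by Lemma 2(c) it is in our class. This contradicts the choice of the tree.

So all tree nodes are classical. The concepts of $\mathit{cl}$ true at a node $v$ of depth at most $k-j$ then form a type in $S_j(v)$. At the root this type contains $C$, a contradiction. ∎

**Lemma 4.** Without role assertions, losslessness is decidable in PSpace.

**Proof.** Different names can be interpreted in disjoint models. By Lemmas 1 and 2 we must therefore test $(*_\tau)$ and the named version of each $(*_{C_a})$. We use Lemma 3.

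Paths with $n\le d+1$ suffice. For a longer path, the test for $\tau$ gives a variant of the subtree at $x_{n-d-1}$ that is a model of $\mathcal T$. Substitute this single variant for the subtree. Up to duplication it agrees with the original to depth $d$. So no concept of $\mathit{cl}$ changes truth at $x_{n-d-1}$ or above.

To find a failure, guess $n\le d+1$, the roles on the path, and its labels on the atoms of $\mathit{cl}$. All roles outside $\Sigma$ behave alike. For each $i$, also guess the set $u_i$ of quantified concepts of $\mathit{cl}$ that are true at $x_i$ when only its successors off the path are counted. Make three checks.

1. *The tree is good along the path.* The guessed data determine truth on the path.
2. *Each $u_i$ is realizable by capped models of $\mathcal T$ as successors.* It suffices to find an object whose true quantified concepts in $\mathit{cl}$ are exactly $u_i$, with $\tau$ true at distances $1,\dots,d$, and then to cut at depth $d$. This condition is also necessary. The usual depth-first tableau, of depth at most $2d$, decides it in polynomial space.
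3. *No variant is good.* Decide recursively, for $s\subseteq\mathit{cl}$, whether the subtree at $x_i$ has a variant that is a model of $\mathcal T$ and whose root satisfies exactly $s$. For $i=n$, try all labels. For $i<n$, try all nonempty families of at most $|\mathit{cl}|$ sets for $x_{i+1}$. These suffice, since we need only one witness for each true existential and each untrue universal concept.

The recursion has depth at most $d+1$. Savitch's theorem completes the proof. ∎

For role assertions we use the fact that a lossless TBox needs only bounded look-ahead.

**Lemma 5.** If $\mathcal T$ is lossless, then $S_{2d}=S$ in every finite model $I$ of $\mathcal T$.

**Proof.** Add to $I$ an object $(x,t,i)$ whenever $0\le i\le d$ and $t\in S_{2d-i}(x)$. Give it a classical label between the literals of $t$ and $\ell(x)$. For $i<d$, its $R$-successors are the objects $(x',t',i+1)$ with $x\,R\,x'$ and $t\to_Rt'$. For $i=d$, they are the $R$-successors of $x$ in $I$.

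Each new object satisfies its type. This follows from Lemma 2(a) for $i=d$, and then from (∀) and (∃) for smaller $i$. The enlarged interpretation is thus a finite model of $\mathcal T$, and it projects to $I$.

By Lemma 1, $(x,t,0)$ has a resolution. All objects within distance $d$ of $(x,t,0)$ are classical, so the root of this resolution satisfies the same concepts of depth at most $d$. In particular it satisfies $t$. Composing the projections gives $t\in S(x)$. ∎

**Lemma 6.** Losslessness is in coNExpTime.

**Proof.** Test $\mathcal T$ by Lemma 4, and assume it is lossless. Let $\Sigma$ have $\nu$ names, and let $\mathbf N_a$ be the set of those reachable from $a$ by role assertions, including $a$. A *placement* for $a$ in a finite model $I$ consists of:

- a map $g$ from $\mathbf N_a$ to $I$ that preserves asserted edges, with $g(a)=a^I$;
- satisfiable types $t_b\ni C_b$ for all names $b$ of $\Sigma$, with $t_b\to_Rt_c$ for each assertion $(b,c):R$, and with $t_b\in S(g(b))$ for $b\in\mathbf N_a$.

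A resolution at $a$ gives a placement. Conversely, given a placement, take disjoint classical tree models of $\mathcal T$ whose roots satisfy the $t_b$. For $b\in\mathbf N_a$ use an unravelled resolution of $g(b)$. Joining the roots by the asserted edges keeps each $t_b$ true and gives a resolution at $a$.

If $I$ has exponential size, all candidate placements can be checked in exponential time. By Lemma 1, it remains to shrink a finite minimal model $I$ without a placement to exponential size.

Take its forest unravelling. Keep the asserted edges. Below a copy of $x$, keep only:

- one witness for each existential concept of $\mathit{cl}$ true at $x$;
- for each role $R$ of $\Sigma$, type $t$ and $k<2d$, one $R$-successor that violates (∀) for $t$ and $S_k$ in $I$, if there is one.

Cap the nodes of depth $\nu+2d$. The result $I'$ is a minimal model with exponential branching and polynomial depth.

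By induction on $k\le2d$, a copy $x'$ of $x$ at depth at most $\nu+2d-k$ has $S_k(x')\subseteq S_k(x)$. Indeed, witnesses for (∃) transfer from $I'$ to $I$, and violations of (∀) for roles of $\Sigma$ were kept. For other roles, (∀) cannot fail in $I$, since $S$ is nowhere empty.

A placement in $I'$ uses only nodes of depth less than $\nu$. For these, Lemma 5 gives $S(x')\subseteq S_{2d}(x)=S(x)$. So a placement in $I'$ would give one in $I$. ∎

**Records.** The exponential lower bounds share an encoding. Fix a role $H$, a number $m\ge1$ and an alphabet $\Gamma$ with at least two letters. The *data atoms* are the letters of $\Gamma$ and atoms $B_i^0,B_i^1$ for $i<m$. A *record* $(u,\gamma)\in\{0,1\}^m\times\Gamma$ stands for the conjunction of $\gamma$ and the $B_i^{u_i}$. Let $\mathit{Tree}$ be the conjunction of
$$\forall H^m.\bigsqcup_{\gamma\in\Gamma}\gamma\qquad\text{and}\qquad \forall H^i.\exists H.\forall H^{m-i-1}.B_i^v\quad(i<m,\ v\in\{0,1\}).$$
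If $x\models\mathit{Tree}$, then for every address $u$ some $H^m$-successor of $x$ satisfies a record $(u,\gamma)$.

The *exact tree* of a function $c:\{0,1\}^m\to\Gamma$ is the complete binary $H$-tree whose leaf $u$ satisfies just the data atoms of $(u,c(u))$. A Boolean formula about records can be made positive in polynomial time: replace a negated bit by the opposite atom, and a negated letter by the disjunction of the other letters.

**Proof of Theorem 1.** The upper bounds are Lemmas 4 and 6. For the lower bounds, note that resolving every conflict to "true" does not change the truth of positive concepts.

*PSpace-hardness.* Classical validity of a concept $D$ with one role $R$ is PSpace-hard (Ladner 1977). Obtain $D^+$ by replacing each $\neg A$ by a fresh atom $A'$. Let the positive concept $G$ say that every $A\sqcup A'$ holds up to the depth of $D$. Then $D$ is valid iff $G$ classically implies $D^+$. With $B$ fresh, consider the consistent assertion
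$$a:\exists R.\bigl(D^+\sqcup(G\sqcap B\sqcap\neg B)\bigr).$$
If $D$ is valid, resolving all conflicts to true resolves every model. Otherwise, take a classical object satisfying $G$ but not $D^+$. Put $B$ in conflict there and make it the only successor of a new object $a$. This shows that $a:\exists R.D^+$ is lost.

*coNExpTime-hardness.* Given tiles, adjacency rules, a corner tile and $n$ in unary, it is NExpTime-complete to decide whether the $2^n\times2^n$ square can be tiled (see Papadimitriou 1994). Let $m=2n$, and let $\Gamma$ be the tiles. Let the positive formula $\psi$ say that two records violate an adjacency rule or the corner condition.

Assert two $H$-paths of length $m+1$, from $a$ to $b$ and from $a$ to $c$, through new names. Add $(o,b):U_1$, $(o,c):U_2$, $b:\exists V.A$, $c:\exists V.A$, and
$$a:X\sqcup\Bigl(\exists H.\bigl(\mathit{Tree}\sqcap\forall H^m.(W\sqcap\exists V.A)\bigr)\sqcap\forall H^{m+1}.(W\sqcup\forall V.\neg A)\Bigr).$$
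Finally assert $\psi$ of $o$, with each atom $B$ of the $k$-th record replaced by $\forall U_k.B$. The knowledge base is consistent: make all atoms true and all roles total.

Every model has a resolution at each name other than $a$. Resolve all conflicts to true, and let $a$ denote a new object with $X$ and the asserted edges. If $X$ is true at $a$, resolving to true also works at $a$.

Suppose there is no tiling and $X$ is not true at $a$. Unravel the model from $a$. Make $A$ false at the $V$-successors of those $H^{m+1}$-successors where $W$ is not true. Resolve all other conflicts to true. The assertion about $a$ remains true.

Below the witness for its first conjunct, choose a record for every address. Two of these records, possibly equal, satisfy $\psi$. Interpret the two named paths by the paths to them, and add a new object $o$ with just its two asserted edges. This is a resolution at $a$. So the knowledge base is lossless.

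Now suppose there is a tiling. Start with the graph of the role assertions and make $X$ exactly false at $a$. Give $a$ one more $H$-successor, the root of the exact tree of the tiling, with leaves satisfying $W\sqcap\exists V.A$. At $b$ and $c$, make all data atoms exactly true and $W$ exactly false. Give each of them one $V$-successor with $A$ in conflict. This is a minimal model.

In a resolution at $a$, the objects named $b$ and $c$ would satisfy $\exists V.A$, and hence $W$. They would therefore project to leaves of the exact tree. Their data satisfy $\psi$, so these leaves would violate the tiling. Thus there is no resolution at $a$. ∎

Reading "conflict" as "unknown" turns a finite interpretation into a partial Kripke structure. A modal formula $C$ is *optimistically self-minimizing* if, whenever its three-valued value at a state is not false, some completion of that state satisfies $C$. It is *pessimistically self-minimizing* if $\neg C$ is optimistically so. A completion is a classical pointed structure related to the state by a bisimulation that may decide unknown values.

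**Corollary 1.** Optimistic and pessimistic self-minimization for basic modal logic are PSpace-complete.

**Proof.** A resolution is a completion, and the related pairs of a completion form a resolution. So optimistic self-minimization is $(*_C)$ for the empty TBox, which the algorithm of Lemma 4 decides. Hardness is witnessed by $D^+\sqcup(G\sqcap B\sqcap\neg B)$.

Two-valued constants may be allowed here. Exclude "false" from types and take $k\ge d$ in Lemma 3. With an empty TBox, cuts need only preserve concepts of depth at most $d$ at the root. ∎

## 5 Rewriting a TBox

By Lemma 1, a rewriting $[\tau']$ of $\mathcal T$ has two properties: $\tau'$ is true at every resolvable object, and all objects of its finite models are resolvable.

**Example 4.** The TBox $\{A\sqsubseteq\forall R.A\}$ has no rewriting. Take a chain with $A$ exactly true at the first object, exactly false at the last, and in conflict in between. Only the first object is unresolvable, so $\tau'$ must fail there. It becomes resolvable if $A$ is made true at the last object. Hence $\tau'$ must see the ends of arbitrarily long chains.

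**Theorem 2.** Deciding whether a consistent TBox $\mathcal T$ has a rewriting is 2ExpTime-complete. If there is one, there is one of size $2^{2^{2^{O(|\mathcal T|)}}}$. For every $m\ge2$ there is a TBox of size polynomial in $m$ that has rewritings, all with at least $2^{2^{2^m}-1}$ symbols.

### Upper bounds

We adapt the pumping method of Lutz and Wolter (2011). The extra difficulty is that a rewriting has no two-valued $\bot$.

For the upper bounds we may ignore symbols outside $\mathit{cl}$. Other atoms do not affect $S$, and for other roles (∀) only asks for nonempty sets. So they do not affect whether all objects of a finite interpretation are resolvable.

Nor does a rewriting $[\tau']$ need them. Replace by $\top$ each literal or quantified subconcept headed by such a symbol, obtaining a consequence $[\tau'']$. A finite model of $[\tau'']$ becomes a model of $[\tau']$ if the extra atoms are put in conflict and the extra roles lead only to a sink that also loops on them. Its objects are therefore resolvable, and so satisfy $\tau$. Hence $[\tau'']$ is a rewriting too.

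Let $\Theta$ consist of the satisfiable types and the whole set $\mathit{cl}$, which serves as the type of the sink. Define $S_k^\star$ and $S^\star$ like $S_k$ and $S$, with $\Theta$ in place of the types. Then $S\subseteq S^\star$ and $S^\star(\star)=\Theta$. A capped node has $S^\star=S_0^\star$. So the root of the cut from $x$ at depth $j$ has value $S_j^\star(x)$.

Let $\eta_0^t$ be the conjunction of the literals in $t$. Let $\eta_{k+1}^t$ be the conjunction of $\eta_0^t$ and the concepts
$$\forall R.\bigsqcup_{t\to_Rt'}\eta_k^{t'}\quad(R\text{ in }\mathcal T),\qquad \exists R.\bigsqcup_{t\to_Rt',\ D\in t'}\eta_k^{t'}\quad(\exists R.D\in t).$$
Here $t,t'$ range over $\Theta$, and $t'=\mathit{cl}$ makes every disjunction nonempty. We have $x\models\eta_k^t$ iff $t\in S_k^\star(x)$. Thus $\mathcal T_k=\mathcal T\cup\{[\bigsqcup_t\eta_k^t]\}$ is classically equivalent to $\mathcal T$.

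A node of a capped tree is *critical* if $S^\star$ is empty at the root and nowhere else, and capping the node makes it nonempty at the root.

**Lemma 7.** Consider the following conditions on all capped trees.

- (G) If $S^\star(\text{root})\ne\varnothing$, then $S(\text{root})\ne\varnothing$.
- (L$_k$) No critical node has depth at least $k$.

If $\mathcal T$ has a rewriting of depth at most $k$, both hold. If both hold, $\mathcal T_k$ is a rewriting.

**Proof.** If $\mathit{cl}\in S_{k+1}^\star(x)$, then $x$ has all literals and a successor for each role, and $\mathit{cl}$ is in $S^\star_k$ at all its successors. By induction, $\mathit{cl}\in S_k^\star(x)$ implies that $x$ satisfies all concepts of depth at most $k$. In particular, it implies $S_k^\star(x)=\Theta$.

Next, let $t\in S_k^\star(x)$ be satisfiable. We claim that there is a classical tree model of $\mathcal T$ whose root satisfies $t$, and such that every concept of depth at most $k$ true at the root is true at $x$. For $k=0$, any tree model of $t$ will do.

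For the step from $k$ to $k+1$, label a new root by $t$. Attach by $R$ the trees for all pairs $(x',t')$ with $x\,R\,x'$, $t\to_Rt'$, and $t'\in S_k^\star(x')$ satisfiable. Every existential concept of $t$ gets a witness. If (∃) was witnessed by $\mathit{cl}$ at $x'$, then all satisfiable types are available at $x'$, and one of them works because $t$ is satisfiable. By (∀), each successor of $x$ either corresponds to an attached tree or satisfies all concepts of depth at most $k$. The claim follows.

Now let $[\tau']$ be a rewriting of depth at most $k$. By these observations, $\tau'$ is true wherever $S_k^\star$ is nonempty. So a capped tree in which $S_k^\star$ is nowhere empty has a resolvable root. This gives (G). It also gives (L$_k$), since capping at depth at least $k$ does not change $S_k^\star(\text{root})$.

Conversely, assume both conditions and take a finite model of $\mathcal T_k$. Suppose some $S_j^\star(x)$ is empty, with $j$ least. Then $j>k$, and in the cut from $x$ at depth $j$ only the root has an empty value. Cap the nodes of depth $j-1$ one at a time. Values only grow, and the root ends with $S_{j-1}^\star(x)\ne\varnothing$. Some step caps a critical node, contrary to (L$_k$).

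So every $S_j^\star(x)$ is nonempty. Applying (G) to the cut at depth $j$ gives $S_j(x)\ne\varnothing$ for all $j$. Hence every $x$ is resolvable. ∎

**Lemma 8.** The upper bounds of Theorem 2 hold.

**Proof.** The value of $S$ or $S^\star$ at a tree node is determined by its label and by the values at its successors for each role. Some $2^{O(|\mathcal T|)}$ successors suffice to produce it: keep one for each violation of (∀) and each fulfilled instance of (∃). The values at $\star$ are computable directly.

There are at most $\beta=2^{2^{O(|\mathcal T|)}}$ pairs of values. Saturation therefore finds all pairs $(S,S^\star)$ occurring in capped trees in time $\beta^{2^{O(|\mathcal T|)}}$, which is double exponential. This decides (G).

Next form a graph on pairs $(X,Y)$, the values of $S^\star$ before and after a capping. The initial pairs arise by capping a node whose successors have nonempty values. Draw an edge from $(X,Y)$ to $(X',Y')$ if $X\ne\varnothing$ and some parent turns a child value $X$ into $X'$ and $Y$ into $Y'$. The parent's other successors must have nonempty values found by the saturation. This graph is computable within the same time.

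Critical nodes of depth $n$ correspond to walks of length $n$ from an initial pair to a pair $(\varnothing,Y)$ with $Y\ne\varnothing$. Their lengths are bounded iff no such walk contains a cycle, and then (L$_\beta$) holds. Apply Lemma 7, noting that $\mathcal T_\beta$ has size $2^{O(|\mathcal T|\beta)}$. ∎

### Lower bounds

We build a TBox in which a choice propagates as in Example 4, unless an error in a computation interrupts it. A three-valued model may fix any atom anywhere, including the atoms used to point at errors. We arrange that these atoms are free wherever the propagating choice is still open.

**Computations.** Alternating exponential space equals 2ExpTime (Chandra, Kozen and Stockmeyer 1981). Fix a binary-branching alternating machine and an input. Choose a polynomially bounded $m$ such that the machine uses at most $2^m$ cells and halts in fewer than $N=2^{2^m}$ steps.

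A *configuration* is any function $c:\{0,1\}^m\to\Gamma$. A letter holds a tape symbol, possibly a state with a choice bit, a counter bit and a carry bit. We use three conditions.

- $\mathit{Start}(c)$: the tape and state are initial, and the counter is zero.
- $\mathit{Leaf}(c)$: no cell holds a nonaccepting state.
- $\mathit{Inner}(c,c_0,c_1)$: each $c_i$ follows from $c$ by the local transition rules. A universal state takes its $i$-th move, an existential state takes the move given by its choice bit, and a halting state stays put. The carry bits of $c$ are correct, and the counter increases by one without overflow.

A *computation tree* is a finite binary tree of configurations with $\mathit{Leaf}$ at its leaves and $\mathit{Inner}$ at every other node and its two children. The input is accepted iff some computation tree has $\mathit{Start}$ at its root. Blank tapes without a head give a complete computation tree of depth $N-1$ in any case.

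Each condition $\kappa$ fails iff some five records satisfy a positive formula $\psi_\kappa$ of polynomial size. Three of the records come from $c$, the fourth from $c_0$ and the fifth from $c_1$. For $\mathit{Start}$ and $\mathit{Leaf}$, only the first record matters.

**The TBox.** Use roles $H,R_0,R_1,U$, atoms $\mathit{Start},\mathit{Leaf},\mathit{Inner}$, and *marker* atoms $P_k,Q_k$ for $k=1,\dots,5$. Put $w_1=w_2=w_3=H^m$, $w_4=R_0H^m$ and $w_5=R_1H^m$. Define four *modes*:
$$p=\sqcap_k\,\forall w_k.(\neg P_k\sqcap\neg Q_k),\qquad e=\sqcap_k\,\forall w_k.(P_k\sqcap\neg Q_k),\qquad q=\sqcap_k\,\forall w_k.(P_k\sqcap Q_k),$$
$$f=\bigsqcup_{M\in\{P,Q\}}\ \bigsqcup_\kappa\bigl(\kappa\sqcap\psi_\kappa^M\sqcap(\sqcap_k\,\exists w_k.M_k)\bigr).$$
In $\psi_\kappa^M$, each atom $B$ of the $k$-th record is replaced by $\forall w_k.(\neg M_k\sqcup B)$. The modes $p$ and $q$ propagate, $e$ searches for an error, and $f$ points at one. Put
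$$\Diamond C=\mathit{Inner}\sqcap(\exists R_0.C\sqcup\exists R_1.C),\qquad \Box C=\forall U.C\sqcap\bigl(\mathit{Leaf}\sqcup(\forall R_0.C\sqcap\forall R_1.C)\bigr),$$
$$\mathit{Base}=\mathit{Tree}\sqcap\exists R_0.\mathit{Tree}\sqcap\exists R_1.\mathit{Tree}\sqcap(\mathit{Inner}\sqcup\mathit{Leaf})\sqcap\forall U.\mathit{Start}.$$
The TBox $\mathcal T$ consists of $[\mathit{Base}]$ and
$$\Bigl[\,f\ \sqcup\ \bigl(e\sqcap\Diamond(e\sqcup f)\bigr)\ \sqcup\bigsqcup_{s\in\{p,q\}}\bigl(s\sqcap\Box(s\sqcup e\sqcup f)\bigr)\Bigr].$$
It has polynomial size. It holds in the classical one-object interpretation with all atoms and loops, so it is consistent. In its classical models, $p,e,q$ exclude each other.

Below, an $R$-successor is an $R_0$- or $R_1$-successor. The *active* successors of $x$ are its $U$-successors and, if $\mathit{Leaf}$ is not true at $x$, its $R$-successors. So $\Box C$ says that all active successors satisfy $C$.

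Let $\hat f$ be the disjunction of the concepts
$$\kappa\sqcap\Bigl(\sqcap_k\bigl(\exists w_k.(M_k\sqcap D_k)\sqcap\forall w_k.(\neg M_k\sqcup D_k)\bigr)\Bigr)$$
over all $M$, all $\kappa$, and all sets $D_1,\dots,D_5$ of data atoms that satisfy $\psi_\kappa$. Each set is read as a conjunction. Classically, $\hat f$ is equivalent to $f$: take for $D_k$ the data atoms common to all $w_k$-successors marked $M_k$.

Call $x$ *faulty* if some $\kappa$ is true at $x$ and the true data atoms of some $w_1$-, …, $w_5$-successors satisfy $\psi_\kappa$. In a model of $[\mathit{Base}]$, choose for each $x$ a configuration $c(x)$ whose records are true at $H^m$-successors of $x$. If $x$ is not faulty, each condition whose atom is true at $x$ holds for $c(x)$ and the configurations of any $R_0$- and $R_1$-successors. We use three facts about such models.

- **(F1)** If $x\models\hat f$, then $x$ is faulty.
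- **(F2)** If a faulty $x$ satisfies $e$ and one of $p,q$, then $x\models\hat f$. Indeed, for one choice of $M$, every $M_k$ is in conflict at all $w_k$-successors.
- **(F3)** No $R$-path consists of $N$ nonfaulty objects satisfying $\mathit{Inner}$, since the counter would overflow.

**Lemma 9.** If the machine rejects, $\mathcal T$ has a rewriting.

**Proof.** Let $K=2N+1$. For $s\in\{p,q\}$ define
$$E_0=\hat f\sqcup e,\qquad E_{j+1}=\hat f\sqcup(e\sqcap\Diamond E_j),\qquad E=E_K,$$
$$\Phi_0^s=E\sqcup s,\qquad \Phi_{j+1}^s=E\sqcup(s\sqcap\Box\Phi_j^s).$$
Both sequences get stronger as $j$ grows. In classical models of $\mathcal T$, induction shows that $e\sqcup f$ implies every $E_j$, and that $s\sqcup e\sqcup f$ implies every $\Phi^s_j$. So $\mathcal T'=\mathcal T\cup\{[\Phi_K^p\sqcup\Phi_K^q]\}$ is classically equivalent to $\mathcal T$. Fix a three-valued model of $\mathcal T'$.

*Claim 1: $E_K$ implies $E_{K+1}$.* Otherwise there is an $R$-path $x_0,\dots,x_K$ on which $x_i$ satisfies $E_{K-i}$ but not $E_{K-i+1}$. For $1\le i<K$, the object $x_i$ satisfies $e$ and $\mathit{Inner}$, but neither $\hat f$ nor $E$. By the new axiom it satisfies $p$ or $q$. By (F2) it is not faulty. This contradicts (F3).

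*Claim 2: $\Phi_K^s$ implies $\Phi_{K+1}^s$.* Call $x$ *$j$-open* if it satisfies $\Phi_j^p$ and $\Phi_j^q$ but not $E$. Such an object satisfies $p$ and $q$, hence $e$, and by (F2) it is not faulty.

Suppose $x$ is $(j+1)$-open and $\mathit{Leaf}$ is not true at $x$. Then $x\models\mathit{Inner}$. No $R$-successor satisfies $E$, since otherwise $x$ would satisfy $E_{K+1}$. So all its $R$-successors are $j$-open.

Starting from an $N$-open $x$, choose an $R_0$- and an $R_1$-successor wherever $\mathit{Leaf}$ is not true. By (F3), every branch stops before depth $N$. Thus $c(x)$ is the root of a computation tree. Since the machine rejects and $x$ is not faulty, $\mathit{Start}$ is not true at $x$. So no $N$-open object is a $U$-successor.

If the claim fails, there is a path $x_0,\dots,x_K$ of active successors on which $x_i$ satisfies $\Phi^s_{K-i}$ but not $\Phi^s_{K-i+1}$. For $i\ge1$, the object $x_i$ fails $\Phi^s_K$. It therefore fails $E$ and satisfies the other $\Phi_K$. Hence $x_1,\dots,x_{N+1}$ are $N$-open, and the edges between them are active $R$-edges. Then $x_1,\dots,x_N$ contradict (F3).

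*The resolution.* Unravel the model from any object. Assign mode $f$ where $\hat f$ is true, and mode $e$ at the other nodes where $E$ is true. From the root down, give each remaining node a mode $s\in\{p,q\}$ for which it satisfies $\Phi_K^s$. If it is an active successor of a node of mode $p$ or $q$, give it the same mode. Claim 2 permits this. By Claim 1, a node of mode $e$ satisfies $\mathit{Inner}$ and has an $R$-successor of mode $e$ or $f$.

Resolve all conflicts outside the markers to true. In a tree, a node is a $w_k$-successor of at most one node. Hence each node can set $P_k,Q_k$ at its $w_k$-successors independently of all other nodes.

For modes $p,e,q$, set them as the mode prescribes. For mode $f$, choose a true disjunct of $\hat f$, and make $M_k$ true at exactly those $w_k$-successors that satisfy $M_k\sqcap D_k$. The other $w_k$-successors have $\neg M_k$ in their labels. Resolve the remaining markers arbitrarily.

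Every node now satisfies its mode, so we have a classical model of $\mathcal T$. By Lemma 1, $\mathcal T'$ is lossless. ∎

A *standard interpretation* is made from one computation tree, or from several that satisfy $\mathit{Start}$ at their roots and whose roots are linked in a $U$-chain. Build it as follows.

- Link the computation nodes by $R_0,R_1$, and make each the root of the exact tree of its configuration.
- Make $\mathit{Inner}$ true at inner computation nodes and $\mathit{Leaf}$ true at all other nodes. Make $\mathit{Start}$ true at the roots in a chain.
- Put all markers in conflict. All other atoms have no conflicts, and are false unless specified.
- Whenever a node has no successor for one of $H,R_0,R_1$, add such an edge to $\star$.

Then $\mathit{Base}$ holds everywhere and no computation node is faulty.

**Lemma 10.** Let $x_0,\dots,x_n$, with $n\ge1$, be a path of active successors through computation nodes of a standard interpretation, starting at its first root. Every rewriting $[\tau']$ of $\mathcal T$ has a branch of nested quantifiers whose roles begin with the roles of this path.

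**Proof.** Resolving all markers to false, or all to true, and all other conflicts to true gives a classical model of $\mathcal T$. Now make $P_1$ exactly false at the $H^m$-successors of $x_0$ and exactly true at those of $x_n$. No object other than $x_0$ reaches both changes, so all other objects are resolvable.

Suppose $x_0$ had a resolution. By (F1), no copy of a computation node satisfies $f$. By induction from the leaves, none satisfies $e$. The root cannot satisfy $q$, so it satisfies $p$. The second axiom passes $p$ along the path to a copy of $x_n$, which is impossible.

Thus $\tau'$ is true at every object except $x_0$, and fails at $x_0$. Undoing the change below $x_n$ makes $x_0$ resolvable, and so makes $\tau'$ true there. Hence $\tau'$ has nested quantifiers leading from $x_0$ to an $H^m$-successor of $x_n$. Every such route begins with the given path. ∎

**Proof of Theorem 2.** Lemma 8 gives the upper bounds. If the machine rejects, Lemma 9 gives a rewriting. If it accepts, there are standard interpretations with arbitrarily long $U$-chains, so Lemma 10 excludes a finite rewriting. This proves 2ExpTime-hardness.

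For the size bound, take a machine that rejects at once. Its TBox has a rewriting. Apply Lemma 10 to every branch of the complete computation tree of depth $N-1$. Each of the $2^{N-1}$ words in $\{R_0,R_1\}^{N-1}$ needs its own quantifier occurrence. ∎

## 6 Related Works

Recovering classical consequence on consistent premises is a central aim of Priest's (1991) minimally inconsistent LP. Minimizing conflicts at all objects achieves it by definition, and amounts to a form of circumscription (Bonatti, Lutz and Wolter 2009). We have kept the ordering of Qiao and Roos (2014). For TBoxes alone, Lemma 1 shows that our results concern the underlying monotonic logic as well. Other paraconsistent description logics are studied by Ma, Hitzler and Lin (2007) and by Bienvenu, Bourgaux and Kozhemiachenko (2024). We know of no earlier treatment of our two decision problems for knowledge bases.

In propositional logic, losslessness corresponds to the absence of one kind of hazard. Huffman (1957) showed that hazard-free forms always exist. Ikenmeyer et al. (2019) proved that hazard detection is NP-complete and that hazard-free circuits can be exponentially larger. Resolving one unknown value at a time is a familiar idea there. Lemma 3 extends it to a setting where each step can multiply the remaining conflicts. Its rank is a form of the nested multiset ordering of Dershowitz and Manna (1979).

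Godefroid and Huth (2005) studied semantic minimization for modal and temporal logics. Nejati, Gheorghiu and Chechik (2006) showed that disjunctive forms are evaluated exactly. Antonik and Huth (2009) proved PSpace-hardness and an ExpSpace upper bound for modal self-minimization. We know of no improvement before Corollary 1.

The closest results on TBoxes concern hidden symbols. Conservative extension in $\mathcal{ALC}$ is 2ExpTime-complete (Ghilardi, Lutz and Wolter 2006). So is the existence of uniform interpolants, whose worst-case size is triple exponential (Lutz and Wolter 2011). Our sets $S(x)$, the concepts $\eta_k^t$ and the pumping of pairs follow the latter paper. Their lower bounds do not apply directly, since here no symbol is hidden. The difference matters: for TBoxes it lowers recognition to PSpace, while the existence of a rewriting remains 2ExpTime-hard.

## 7 Conclusions

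Minimizing conflicts at named individuals does not always recover classical reasoning, but one can decide when it does. Under material subsumption the problem is coNExpTime-complete, and PSpace-complete without role assertions. Whether a TBox can be reformulated to remove the loss is 2ExpTime-complete, and the reformulation may need triple exponential size.

We have not treated the stronger reading of subsumption that Qiao and Roos also discuss, rewritings of knowledge bases with assertions, or self-minimization for the modal $\mu$-calculus.
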